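# Smoothing Methods for Second-order Cone Programming without Feasibility Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chen-Harker-Kanzow-Smale smoothing methods for second-order cone programs, assuming only that the constraint matrix $A$ has full row rank. The method of Chi and Chen, unchanged and started anywhere, finds a point with optimality residual at most $\varepsilon$, or an $\varepsilon$-certificate of infeasibility, in $O(\varepsilon^{-3})$ iterations. Yet for all values of its line search parameters, its iterates can oscillate between two solutions of a strictly feasible program. We then change the right-hand side and the step rule. With suitably vanishing step tolerances, the new iterates converge if the optimality conditions are solvable, converge after normalization to a Farkas ray if the program is strongly infeasible, and diverge with vanishing residual otherwise. With a constant tolerance and restarts, a solvable program with $n$ cones is solved to residual $\varepsilon$ in $O(\sqrt n\ln(2+\sqrt n(1+\|A\|)D/\varepsilon))$ iterations, where $D$ is the distance from the starting point to the solution set.

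**Keywords:** second-order cone programming, smoothing method, infeasibility detection, convergence of iterates, warm start.

## 1. Introduction

A second-order cone program (SOCP) and its dual can be written as

$$(P)\quad \min\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\in K\},$$

where $K=K_1\times\cdots\times K_n$ and $K_i=\{(x_{i0},x_{i1})\in R\times R^{N_i-1}:x_{i0}\ge\|x_{i1}\|\}$, $N_i\ge1$. Let $p^*,d^*\in[-\infty,\infty]$ be the optimal values. **Our only standing assumption is that $A$ has full row rank.**

For $z=(x,y,s)$, put $G(z)=c^Tx-b^Ty$. A *solution* is a point that is feasible for both problems and has $G(z)=0$. A *ray* is a point with

$$Ax=0,\quad A^Ty+s=0,\quad x,s\in K,\quad G(z)=-1.$$

The program is *solvable* if it has a solution, *strongly infeasible* if it has a ray, and *singular* if it has neither. These cases are mutually exclusive. The last one covers weak infeasibility, duality gaps and unattained optima [13].

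Smoothing methods are attractive because they can be started anywhere. The method of Chi and Chen [4] is of the non-interior path-following type developed in [2, 7], and it uses one Newton system and one line search per iteration. They assume strict feasibility and prove that accumulation points are solutions. This leaves open whether accumulation points exist, whether the iterates converge, what happens on a program without a solution, and whether a good starting point saves work.

Later and related work answers parts of these questions for other methods. For monotone linear complementarity problems, a modified smoothing system gives bounded iterates whenever a solution exists [11], and a bound of order $\varepsilon^{-6}\ln(1/\varepsilon)$ was obtained in [9]. Dai, Diao, Liu and Zhang [6] used self-concordance to prove the first polynomial bound for a smoothing method on symmetric cones. For the SOCP it reads $O(\sqrt n\ln(1/\varepsilon))$, and it needs strict feasibility and an initialization phase.

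We prove the following results.

(i) The algorithm of [4] yields approximate solutions or approximate rays on every SOCP. Its objective values converge to the optimal value if both problems are feasible with no duality gap. Under strict feasibility its iterates are bounded from every start (Theorem 3.2).

(ii) Its iterates need not converge, even under strict feasibility and with unit steps (Theorem 3.3).

(iii) A modified algorithm distinguishes solvable, strongly infeasible and singular programs by its limiting behavior. With vanishing step tolerances, it converges to a solution in the first case and, after normalization, to a ray in the second (Theorem 4.2).

(iv) With a constant tolerance and restarts, its iteration count on a solvable program is $\sqrt n$ times a logarithm of the distance from the start to the solution set. This distance need not be known. A similar bound holds for finding approximate rays of a strongly infeasible program (Theorem 4.3).

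The modified algorithm combines several known ideas. Keeping the residual proportional to its initial value follows Hotta and Yoshise [10], and centering a given point by smoothing appears in [3]. The resulting trajectory is an infeasible central path. Its relation to infeasibility and duality gaps is studied in [17, 18, 19], and the classical bound for following it is linear in $n$ and needs a large starting point [17]. Our use of the Cauchy-Schwarz inequality to count steps is in the spirit of [16].

Outside the class of smoothing methods, self-dual embeddings [13, 20] give classifications and $\sqrt n$ bounds, and splitting methods give classifications [12]. Other bounds that reward a good start are obtained with proximal terms in [14] and with a homogeneous formulation in [5]. Our algorithms use no embedding and no regularization.

Section 2 states the two algorithms and the estimates they share. Section 3 treats the algorithm of [4], and Section 4 treats the modification. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $K^0$ is the interior of $K$, and $G_k=G(z_k)$.

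## 2. Preliminaries and Algorithms

We use the Jordan product $x_i\circ s_i=(x_i^Ts_i,\ x_{i0}s_{i1}+s_{i0}x_{i1})$ blockwise [1]. Its unit $e$ satisfies $e^Te=n$. Define

$$\phi(x,s,\mu)=x+s-\sqrt{(x-s)^2+4\mu^2e},\qquad \Phi(z,\mu)=(r_p,\ r_d,\ \phi(x,s,\mu)),$$

where $r_p=Ax-b$ and $r_d=A^Ty+s-c$. The zeros of $\Phi(\cdot,0)$ are the solutions. For $\mu>0$, the map $\Phi$ is continuously differentiable and its Jacobian in $z$ is nonsingular [4, 8]. Comparing spectral values gives

$$\|\Phi(z,0)\|\le\|\Phi(z,\mu)\|+2\sqrt n\,\mu. \tag{1}$$

We call $z$ an *$\varepsilon$-solution* if $\|\Phi(z,0)\|\le\varepsilon$. We call it an *$\varepsilon$-ray* if $G(z)=-1$ and each of $\|(Ax,A^Ty+s)\|$, $\operatorname{dist}(x,K)$, $\operatorname{dist}(s,K)$ is at most $\varepsilon$. An $\varepsilon$-ray certifies that every feasible $\bar z$ has norm at least $1/(3\varepsilon)$, because

$$-1=\bar s^Tx+\bar x^Ts+\bar y^TAx-\bar x^T(A^Ty+s)\ge-3\varepsilon\|\bar z\|.$$

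If $A^T\bar y+\bar s=c$, respectively $A\bar x=b$, then for every $z$

$$c^Tx-b^T\bar y=\bar s^Tx+\bar y^Tr_p,\qquad c^T\bar x-b^Ty=\bar x^Ts-\bar x^Tr_d. \tag{2}$$

In particular, $G(z)=x^Ts$ when $r_p=0$ and $r_d=0$. If $\bar z$ is a ray, then

$$1+\bar s^Tx+\bar x^Ts=\bar x^Tr_d-\bar y^Tr_p. \tag{3}$$

**Lemma 2.1** Suppose that $r_p$, $r_d$, $\operatorname{dist}(x_k,K)$ and $\operatorname{dist}(s_k,K)$ tend to zero along $\{z_k\}$, and that $\limsup G_k\le0$. Then all cluster values of $c^Tx_k$ and $b^Ty_k$ in $[-\infty,\infty]$ lie in $[d^*,p^*]$.

**Proof** By (2), $\liminf c^Tx_k\ge d^*$ and $\limsup b^Ty_k\le p^*$. Moreover $c^Tx_k\le b^Ty_k+o(1)$. ∎

Let $F(x)=-\sum_i\ln(x_{i0}^2-\|x_{i1}\|^2)$. Write $\langle p,q\rangle_x=p^TF''(x)q$, with norm $\|\cdot\|_x$ and dual norm $\|\cdot\|_x^*$. We have $F'(x)=-2x^{-1}$ and $F''(x)x=-F'(x)$.

We use the following standard consequences of the self-concordance of $F$ [15, Section 4.1]. If $x\in K^0$ and $t=\|u\|_x<1$, then $x+u\in K^0$ and

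$$\|h\|_{x+u}\le\frac{\|h\|_x}{1-t},\qquad \|F'(x+u)-F'(x)-F''(x)u\|^*_{x+u}\le\frac{t^2}{(1-t)^2}. \tag{4}$$

Whenever $x,x+u\in K^0$,

$$u^T(F'(x+u)-F'(x))\ge\frac{\|u\|_x^2}{1+\|u\|_x}. \tag{5}$$

Given any $(x,s)$ and $\mu>0$, put

$$\hat x=x-\tfrac12\phi(x,s,\mu),\quad \hat s=s-\tfrac12\phi(x,s,\mu),\quad \tau=\tfrac12\mu^2,\quad H=\tau F''(\hat x).$$

The spectral factorization of $x-s$ shows that $\hat x,\hat s\in K^0$ and $\hat s=\mu^2\hat x^{-1}$. Thus $\hat s=-\tau F'(\hat x)$ and $\hat x=-\tau F'(\hat s)$. Differentiating this involution gives $H^{-1}=\tau F''(\hat s)$. Hence

$$H\hat x=\hat s,\quad \|\hat x\|_{\hat x}^2=2n,\quad p^Tq=\tau\langle p,H^{-1}q\rangle_{\hat x},\quad \|H^{-1}q\|_{\hat x}=\|q\|_{\hat s}. \tag{6}$$

**Lemma 2.2** Let $\theta=1-\alpha>0$, and suppose that $\phi'(x,s,\mu)(\Delta x,\Delta s,-\alpha\mu)=-\phi(x,s,\mu)$. Then $x^+=x+\Delta x$ and $s^+=s+\Delta s$ satisfy

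$$s^++Hx^+=2\theta\hat s. \tag{7}$$

Consequently, with $u=x^+/\theta-\hat x$,

$$x^+=\theta(\hat x+u),\quad s^+=\theta(\hat s-Hu),\quad (x^+)^Ts^+=\theta^2\mu^2\left(n-\tfrac12\|u\|_{\hat x}^2\right). \tag{8}$$

**Proof** The derivatives of $\hat x$ and $\hat s$ in the given direction are $x^+-\hat x$ and $s^+-\hat s$. Differentiating $\hat s=-\frac12\mu^2F'(\hat x)$ gives $s^+-\hat s=-2\alpha\hat s-H(x^+-\hat x)$. Now use (6). ∎

**Lemma 2.3** Let $\theta>0$, $t=\|u\|_{\hat x}\le1/4$, $\tilde x=\theta(\hat x+u)$ and $\tilde s=\theta(\hat s-Hu)$. Then $\tilde x,\tilde s\in K^0$, and $E=-\frac12\phi(\tilde x,\tilde s,\theta\mu)$ satisfies

$$\|2E\|\le3\theta\mu t^2,\qquad \|E\|_{\tilde x}\le2t^2,\qquad\|E\|_{\tilde s}\le2t^2 .$$

**Proof** By homogeneity we may take $\theta=1$. We have $\tilde x\in K^0$ and $\tilde s+E=-\tau F'(\tilde x+E)$. The last equation can be written as

$$E/\tau+F'(\tilde x+E)-F'(\tilde x)=F'(\hat x)+F''(\hat x)u-F'(\tilde x).$$

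Multiply by $E$ and put $r=\|E\|_{\tilde x}$. By (4) and (5),

$$\frac{\|E\|^2}{\tau}+\frac{r^2}{1+r}\le\frac{16}9t^2r.$$

Thus $r/(1+r)\le\frac{16}9t^2\le\frac19$. This gives $r\le2t^2$, and then $\|E\|\le\frac43\mu t^2$. Since $\|Hu\|_{\hat s}=t$, the statements about $\tilde s$ follow by exchanging $x$ and $s$. ∎

The first algorithm is that of [4]. We omit its stopping test, so that the sequence is always infinite.

**Algorithm 2.1**

**Step 0** Take $\sigma,\delta\in(0,1)$, $\mu_0>0$, any $z_0$, and $\beta>0$ with $\|\Phi(z_0,\mu_0)\|\le\beta\mu_0$.

**Step 1** Solve $\Phi'(z_k,\mu_k)(\Delta z_k,-\sigma\mu_k)=-\Phi(z_k,\mu_k)$.

**Step 2** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|\Phi(z_k+\lambda\Delta z_k,(1-\sigma\lambda)\mu_k)\|\le\beta(1-\sigma\lambda)\mu_k .$$

**Step 3** Put $z_{k+1}=z_k+\lambda_k\Delta z_k$ and $\mu_{k+1}=(1-\sigma\lambda_k)\mu_k$, and return to Step 1.

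**Algorithm 2.2**

**Step 0** Take any $z^{\rm in}=(x,y,s)$ and $\mu_0>0$, and put $z_0=(\hat x,y,\hat s)$, computed with $\mu=\mu_0$. Take tolerances $t_k\in(0,1/20]$ with $t_{k+1}\ge t_k/2$ and $\sum t_k=\infty$.

**Step 1** Put $\pi_k=\mu_k^2/\mu_0^2$. For $\alpha\in[0,1/2]$, let $\Delta z(\alpha)$ solve

$$\Phi'(z_k,\mu_k)(\Delta z,-\alpha\mu_k)=-\Phi(z_k,\mu_k)+(1-\alpha)^2\pi_k\Phi(z_0,\mu_0).$$

**Step 2** Let

$$\psi(\alpha)=(x_k+\Delta x(\alpha))^T(s_k+\Delta s(\alpha))-\left(n-\tfrac12t_k^2\right)(1-\alpha)^2\mu_k^2 .$$

If $\psi(1/2)\ge0$, put $\alpha_k=1/2$. Otherwise let $\alpha_k$ be a zero of $\psi$ in $(0,1/2)$.

**Step 3** Put $z_{k+1}=z_k+\Delta z(\alpha_k)$ and $\mu_{k+1}=(1-\alpha_k)\mu_k$, and return to Step 1.

**Remark** Step 1 of Algorithm 2.2 needs one matrix and three right-hand sides, and $\psi$ is a polynomial of degree at most four. Cone membership is never tested, but the iterates turn out to be interior. The algorithm can therefore also be viewed as an infeasible interior-point method.

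**Theorem 2.4** Both algorithms are well defined. Moreover:

(i) In Algorithm 2.1, with $\eta=\delta(1-\sigma)^2\min\{1,\beta\}/3$ and $C_0=\max\{G_0/\mu_0,\ n\mu_0\}$,

$$G_{k+1}\le(1-\lambda_k)G_k+2n\lambda_k\mu_k^2-\tfrac12\eta\mu_k^2,\qquad G_k\le C_0\mu_k. \tag{9}$$

(ii) In Algorithm 2.2, the linear residual $(r_p,r_d)$ of $z_k$ is $\pi_k$ times that of $z_0$. Also $x_k,s_k\in K^0$ and $x_k^Ts_k\le n\mu_k^2$, and $E_k=-\frac12\phi(x_k,s_k,\mu_k)$ satisfies

$$\|2E_k\|\le\mu_k,\qquad\|E_k\|_{\hat x_k}\le t_k/4,\qquad\|E_k\|_{\hat s_k}\le t_k/4. \tag{10}$$

**Proof** (i) Drop the index $k$, and assume inductively that $\|\Phi(z,\mu)\|\le\beta\mu$. Apply Lemma 2.2 with $\alpha=\sigma$, and put $h=(1-\sigma)u$ and $\nu=\|h\|_{\hat x}$. For $\lambda\in(0,1]$ and $\theta=1-\sigma\lambda$,

$$x+\lambda\Delta x=\theta\hat x+\lambda h+\tfrac12(1-\lambda)\phi,\qquad s+\lambda\Delta s=\theta\hat s-\lambda Hh+\tfrac12(1-\lambda)\phi .$$

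Adding a vector $w$ to both $x$ and $s$ adds $2w$ to $\phi$. Suppose that $\lambda(1+\nu^2)\le\eta/\delta$. Then $\lambda\nu/\theta\le1/6$, and Lemma 2.3 gives

$$\|\Phi(z+\lambda\Delta z,\theta\mu)\|\le(1-\lambda)\beta\mu+3\mu\lambda^2\nu^2/\theta\le\beta\theta\mu .$$

So the line search ends, with $\lambda_k(1+\nu^2)\ge\eta$.

The point $z+\Delta z$ satisfies the linear equations. By (8) and the linearity of $G$,

$$G_{k+1}=(1-\lambda_k)G_k+\lambda_k\mu_k^2\left((1-\sigma)^2n-\tfrac12\nu^2\right).$$

Inserting $\lambda_k\nu^2\ge\eta-\lambda_k$ gives the first inequality in (9). The same identity gives $G_{k+1}\le(1-\lambda_k)G_k+\lambda_k(1-\sigma)C_0\mu_k$, and the second inequality follows by induction.

(ii) The claims hold for $k=0$, where $E_0=0$. Assume that they hold for $k$. The third block of $\Phi(z_0,\mu_0)$ is zero, so Lemma 2.2 applies. It gives $u(\alpha)$ with

$$\psi(\alpha)=\tfrac12(1-\alpha)^2\mu_k^2\left(t_k^2-\|u(\alpha)\|_{\hat x_k}^2\right).$$

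At $\alpha=0$ the linear residual does not change. Hence $\Delta x=u+E_k$ and $\Delta s=-Hu+E_k$ are orthogonal. By (6) and (10), $r=\|u(0)\|_{\hat x_k}$ satisfies $r^2\le rt_k/2+t_k^2/16$, so $r<t_k$.

Thus $\psi(0)>0$, the step $\alpha_k$ exists, and $\|u(\alpha_k)\|_{\hat x_k}\le t_k$. The claims for $k+1$ follow from Step 1, (8), Lemma 2.3 and (4), since $2t_k^2/(1-2t_k^2)\le t_{k+1}/4$. ∎

## 3. Convergence Analysis of Algorithm 2.1

By (9), even a very short step contributes a decrease of $\frac12\eta\mu_k^2$ to $G$. A lower bound on $G$ therefore limits the number of iterations.

**Lemma 3.1** Let $M_0,M_1\ge0$. If $G_j\ge-M_0-M_1\mu_j$ for all $j\le k$, then

$$k\le\frac6{\sigma\eta}\left(\frac{M_0}{\mu_k^2}+\frac{M_1+2C_0}{\mu_k}\right).$$

**Proof** Put $B(\mu)=M_0+(M_1+2C_0)\mu$ and $V_j=G_j+M_0+M_1\mu_j$. By (9), $0\le V_j\le B(\mu_j)$ for $j\le k$, and

$$\tfrac12\eta\mu_j^2\le V_j-V_{j+1}+\lambda_jB(\mu_j).$$

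Divide by $\mu_j^2$, sum over $j<k$, and use $\sigma\lambda_j\mu_j=\mu_j-\mu_{j+1}$. This gives

$$\frac{\eta k}2\le\frac{V_0}{\mu_0^2}+\sum_{j<k}V_{j+1}\left(\mu_{j+1}^{-2}-\mu_j^{-2}\right)+\frac1\sigma\sum_{j<k}(\mu_j-\mu_{j+1})\frac{B(\mu_j)}{\mu_j^3}.$$

The function $B$ is increasing and $B(\mu)/\mu^3$ is decreasing. So the right-hand side is at most

$$\left(2+\frac1\sigma\right)\int_{\mu_k}^\infty\frac{B(\mu)}{\mu^3}\,d\mu\le\frac{3B(\mu_k)}{\sigma\mu_k^2}.\qquad∎$$

**Theorem 3.2** Let $\{(z_k,\mu_k)\}$ be generated by Algorithm 2.1. Put $\mu_\infty=\lim\mu_k$, $C_1=\beta+2\sqrt n$ and $C_2=\beta\mu_0+\|(b,c)\|$.

(i) For every $\varepsilon>0$ there is an index

$$k\le1+\frac6{\sigma\eta}\left(\frac{C_1^2C_2}{\varepsilon^3}+\frac{2C_0C_1}\varepsilon\right)$$

such that $z_k$ is an $\varepsilon$-solution or $z_k/|G_k|$ is an $\varepsilon$-ray.

(ii) If the program is strongly infeasible, then $\mu_\infty>0$. Whenever $\mu_\infty>0$, the point $z_k/|G_k|$ is an $O(1/k)$-ray for all large $k$.

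(iii) If (P) and (D) are feasible, then $\mu_k=O(k^{-1/2})$. If the program is solvable, then $\mu_k=O(1/k)$. Whenever $\mu_\infty=0$, all cluster values of $c^Tx_k$ and $b^Ty_k$ lie in $[d^*,p^*]$.

(iv) If (P) and (D) are strictly feasible, then $\{z_k\}$ is bounded and its distance to the solution set tends to zero.

**Proof** The linear residual of $z_k$ and the distances of $x_k,s_k$ to $K$ are at most $\beta\mu_k$. If $G_k<0$, then $z_k/|G_k|$ is therefore a $(C_2/|G_k|)$-ray.

(i) Suppose that neither event has occurred up to index $k$. Then $\mu_k>\varepsilon/C_1$ by (1), and $G_j>-C_2/\varepsilon$ for $j\le k$. Apply Lemma 3.1 with $M_0=C_2/\varepsilon$ and $M_1=0$.

(ii) If $\bar z$ is a ray, (3) gives $1\le3\beta\|\bar z\|\mu_k$ for all $k$.

Now let $\mu_\infty>0$, so that $\sum\lambda_j<\infty$. Choose $k_0$ such that $\sum_{j\ge k_0}\lambda_j\le1/2$ and $2n\lambda_j\le\eta/4$ for $j\ge k_0$. For these $j$, (9) gives

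$$G_{j+1}\le(1-\lambda_j)G_j-\eta\mu_\infty^2/4.$$

Every product of consecutive factors $1-\lambda_j$ with $j\ge k_0$ lies in $[1/2,1]$. Hence $G_k\le|G_{k_0}|-(k-k_0)\eta\mu_\infty^2/8$.

(iii) For a feasible $\bar z$, adding the identities (2) gives $G_k\ge-G(\bar z)-3\beta\|\bar z\|\mu_k$. Lemma 3.1 yields both rates. The last assertion follows from (9) and Lemma 2.1.

(iv) Let $\bar z$ be strictly feasible. By (2) and (9), $\bar s^Tx_k+\bar x^Ts_k$ is bounded above, and hence so is $\bar s^T\hat x_k+\bar x^T\hat s_k$. Since $\bar x,\bar s\in K^0$, the sequences $\hat x_k,\hat s_k$ are bounded. Then $x_k,s_k$ are bounded, and $y_k$ is bounded by the rank assumption. By (iii) and (1), each accumulation point is a solution. ∎

Part (iv) shows that the accumulation point assumed in [4, Theorem 3.1] always exists in the setting of that paper. It need not be unique.

**Theorem 3.3** Let $\sigma,\delta\in(0,1)$ and $\beta>0$, and let $l>(1-\sigma)(1+2\sigma)/(2\sigma^2)$ be an integer. There are an SOCP with two three-dimensional cones and $l$ half-lines, and a pair $(z_0,\mu_0)$ admissible in Step 0, such that:

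(i) (P) and (D) are strictly feasible;

(ii) Algorithm 2.1 takes $\lambda_k=1$ for all $k$;

(iii) $\{z_{2k}\}$ and $\{z_{2k+1}\}$ converge to different solutions.

**Proof** *The program.* Identify $(x_0,x_1,x_2)$ with the matrix $\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}$. The three-dimensional cone becomes the positive semidefinite cone, $x\circ s$ becomes $\frac12(XS+SX)$, and $x^Ts=\frac12\operatorname{tr}XS$. For constants $a,\kappa>0$ to be chosen, minimize $\frac12(w_1+w_2)$ subject to

$$X_i=\begin{pmatrix}a_i&q_i\\q_i&w_i\end{pmatrix}\succeq0\ \ (i=1,2),\quad \xi_1,\dots,\xi_l\ge0,\quad a_1+a_2=2a,\quad q_1+q_2=\kappa\sum_j\xi_j .$$

The dual slacks are $S_1=S_2=\begin{pmatrix}u&-p\\-p&1\end{pmatrix}$ and $\zeta_j=\kappa p$, with $u,p$ free. The two equations are independent, and both problems are strictly feasible.

*The rescaled Newton map.* Put $\theta=1-\sigma$. Consider points that satisfy the linear equations and have all $\xi_j$ equal. Newton steps preserve these properties. Write

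$$q_i=\mu Q_i,\quad p=\mu P,\quad w_i=\mu^2W_i,\quad u=\mu^2U,\quad \xi_j=\mu\Xi,\quad \Xi=\frac{Q_1+Q_2}{l\kappa}.$$

The state is $\omega=(a_1,Q_1,Q_2,W_1,W_2,P,U)$, with $a_1,a_2>0$. Let $\omega^+$ be the state after a unit step, scaled with $\theta\mu$ in place of $\mu$.

For small $\mu$, the matrix $X_i-S_i$ has simple eigenvalues $a_i+O(\mu^2)$ and $-1+O(\mu^2)$. Its unit eigenvectors $f_i,g_i$ are proportional to $(1,\mu\Omega_i)$ and $(-\mu\Omega_i,1)$, and

$$\hat S_i=\frac{\mu^2}{r_i}f_if_i^T+r_i'g_ig_i^T,\qquad r_i=a_i+O(\mu^2),\quad r_i'=1+O(\mu^2).$$

Here $r_i,r_i',\Omega_i$ are smooth in $(\omega,\mu)$ through $\mu=0$, where $\Omega_i=(Q_i+P)/(a_i+1)$.

Equation (7) reads $S_i^++\mu^{-2}\hat S_iX_i^+\hat S_i=2\theta\hat S_i$. Take its $(f_i,f_i)$, $(f_i,g_i)$ and $(g_i,g_i)$ entries, divided by $\mu^2$, $\mu$ and $1$ respectively. Add equation (7) for the half-lines, divided by $\theta\mu$. These are seven linear equations for $\omega^+$, and their coefficients are smooth through $\mu=0$. At $\mu=0$ they become

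$$\theta^2U^+-2\theta\Omega_iP^++\Omega_i^2+a_i^+/a_i^2=2\theta/a_i, \tag{11}$$

$$\theta Q_i^+=\theta a_iP^++(a_i^+-a_i)\Omega_i, \tag{12}$$

$$\theta^2W_i^+-2\theta\Omega_iQ_i^++\Omega_i^2a_i^+=2\theta-1, \tag{13}$$

$$\kappa P^++Z^2\Xi^+=2Z, \tag{14}$$

where $Z>0$ is defined by $1/Z-Z=\Xi-\kappa P$.

This system is nonsingular. To see this, mark a solution of the homogeneous system by dots, so that $\dot a_1+\dot a_2=0$. Multiply (11) by $\dot a_i$, sum over $i$, and use (12) and (14). We obtain

$$\sum_i\frac{\dot a_i^2}{a_i^2}=2\theta\dot P\sum_i\Omega_i\dot a_i=-2\theta^2\dot P^2\left(\frac{l\kappa^2}{Z^2}+2a\right).$$

So $\dot a_i=\dot P=0$, and then the other unknowns vanish. Therefore $\omega^+=\mathcal F(\omega,\mu)$, with $\mathcal F$ smooth through $\mu=0$. This map commutes with the involution $J$ that exchanges the indices 1 and 2.

*A cycle at $\mu=0$.* We construct $\omega^*$ with $\mathcal F(\omega^*,0)=J\omega^*$ and $a_1\ne a_2$. For small $\rho$, put

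$$a_1+1=(a+1)(1-\rho),\quad a_2+1=(a+1)(1+\rho),\quad \Omega_i=P\gamma_i,\quad Q_i=(a_i+1)\Omega_i-P.$$

With $\omega^+=J\omega$, the equations (12) hold if

$$\theta(1+\rho)\gamma_2-2\rho\gamma_1=\theta(1-\rho),\qquad\theta(1-\rho)\gamma_1+2\rho\gamma_2=\theta(1+\rho).$$

These determine $\gamma_1=1-2\sigma\rho/\theta+O(\rho^2)$ and $\gamma_2=1+2\sigma\rho/\theta+O(\rho^2)$. The two equations (11) give the same $U^+$ if

$$P^2(\gamma_2-\gamma_1)(\gamma_1+\gamma_2-2\theta)=(a_2-a_1)\frac{a_1^2+a_2^2+(1-2\theta)a_1a_2}{a_1^2a_2^2}.$$

After division by $\rho$, this defines a smooth positive function $P(a,\rho)$ near $\rho=0$, with

$$P(a,0)^2=\frac{\theta(1+2\sigma)(a+1)}{4\sigma^2a^2}.$$

Choose $\kappa=1/P$. If $P(Q_1+Q_2)=l$, then $\Xi=Z=1$ and (14) holds. At $\rho=0$ this condition is

$$\frac{\theta(1+2\sigma)}{2\sigma^2}\left(1+\frac1a\right)=l.$$

By the choice of $l$, it has a simple root $a>0$. The implicit function theorem gives a root $a(\rho)$ for every small $\rho$.

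Finally, $U,W_1,W_2$ do not occur in (11)–(14), so we may set them equal to $U^+,W_2^+,W_1^+$. This defines $\omega^*$.

*The line search.* The diagonal entries of $X_i-\hat X_i$ are $O(\mu^2)$, and its off-diagonal entry is $\mu(Q_i-a_i\Omega_i)+O(\mu^2)$. On the half-lines, $\phi/\mu$ depends only on $\omega$ and vanishes at $\omega^*$. So $\|\Phi\|/\mu$ extends continuously to $\mu=0$. Its value at $\omega^*$ and at $J\omega^*$ is $2P\|(\gamma_1-1,\gamma_2-1)\|$. Fix $\rho>0$ so small that this value is less than $\beta$.

*An orbit with $\mu>0$.* We use the Lyapunov-Perron argument. Write

$$J\mathcal F(\omega^*+v,\mu)=\omega^*+Mv+R(v,\mu),$$

where $M$ is a matrix, $R(0,\mu)=O(\mu)$ and $\partial_vR(0,0)=0$. Choose $\vartheta\in(\theta,1)$ different from the moduli of the eigenvalues of $M$. Let $\Pi$ be the spectral projector for the eigenvalues of modulus less than $\vartheta$. On sequences with the norm $\sup_k\vartheta^{-k}\|v_k\|$, consider the equation

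$$v_k=\sum_{j<k}M^{k-1-j}\Pi R(v_j,\theta^j\mu_0)-\sum_{j\ge k}M^{k-1-j}(I-\Pi)R(v_j,\theta^j\mu_0),$$

where negative powers are taken on the range of $I-\Pi$. Both sums are bounded linear operators applied to the sequence $R(v_j,\theta^j\mu_0)$. On any sufficiently small ball, the right-hand side is therefore a contraction of that ball into itself once $\mu_0>0$ is small enough.

Its fixed point satisfies $v_{k+1}=Mv_k+R(v_k,\theta^k\mu_0)$ and $v_k\to0$. Hence $\omega_k=J^k(\omega^*+v_k)$, $\mu_k=\theta^k\mu_0$ is a sequence of unit Newton steps. For a small ball and small $\mu_0$ it satisfies $\|\Phi(z_k,\mu_k)\|<\beta\mu_k$ for all $k$, so Algorithm 2.1 generates it. The coordinate $a_1$ tends to $a-(a+1)\rho$ for even $k$ and to $a+(a+1)\rho$ for odd $k$. ∎

**Remark** The starting point in Theorem 3.3 is specially chosen, and we make no claim about generic starting points. We also do not decide whether Algorithm 2.1 can have $\mu_\infty>0$ on a weakly infeasible program. Theorem 3.2 (i) holds in either case.

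## 4. Convergence and Complexity of Algorithm 2.2

In this section $\{(z_k,\mu_k)\}$ is generated by Algorithm 2.2. Put

$$g_k=G_k/\mu_k^2,\qquad \ell_k=\ln(\mu_0/\mu_k),\qquad T_k=t_0+\cdots+t_{k-1}.$$

**Lemma 4.1** For $k\ge1$,

$$g_k\le g_0+2n\ell_k-\frac{T_k^2}{10\,\ell_k}, \tag{15}$$

$$s_0^Tx_k+x_0^Ts_k\le\mu_0^2\big(2n+(1-\pi_k)(g_0-g_k)\big). \tag{16}$$

**Proof** Consider step $k$. Drop the index where possible, and put $\theta=1-\alpha$. The point $(z_{k+1}-\theta^2z_k)/(1-\theta^2)$ satisfies the linear equations, so

$$(1-\theta^2)(G_{k+1}-\theta^2G_k)=(x_{k+1}-\theta^2x_k)^T(s_{k+1}-\theta^2s_k).$$

Insert (8), $x_k=\hat x-E$ and $s_k=\hat s-E$. By (6),

$$g_{k+1}-g_k=\frac{\langle p,q\rangle_{\hat x}}{2(1-\theta^2)},\qquad p=\alpha\hat x+u+\theta E,\quad q=\alpha\hat x-u+\theta H^{-1}E .$$

We have $\langle p,q\rangle_{\hat x}=\|\frac12(p+q)\|_{\hat x}^2-\|\frac12(p-q)\|_{\hat x}^2$, and (10) gives

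$$\|\tfrac12(p+q)\|_{\hat x}\le\alpha\sqrt{2n}+t/4,\qquad\|\tfrac12(p-q)\|_{\hat x}\ge\|u\|_{\hat x}-t/4 .$$

If $\|u\|_{\hat x}=t$, it follows that $\langle p,q\rangle_{\hat x}\le4n\alpha^2-\frac7{16}t^2$. Otherwise $\alpha=1/2$, and the same bound holds because $(\sqrt{n/2}+t/4)^2\le0.52n$. Since $\alpha\le1-\theta^2\le2\alpha$,

$$g_{k+1}-g_k\le2n\alpha_k-\frac{t_k^2}{10\alpha_k}.$$

Now $\sum_{j<k}\alpha_j\le\ell_k$, and the Cauchy-Schwarz inequality gives $\sum_{j<k}t_j^2/\alpha_j\ge T_k^2/\ell_k$. This proves (15).

The point $(z_k-\pi_kz_0)/(1-\pi_k)$ also satisfies the linear equations. Hence

$$(1-\pi_k)(G_k-\pi_kG_0)=x_k^Ts_k+\pi_k^2n\mu_0^2-\pi_k(s_0^Tx_k+x_0^Ts_k).$$

Divide by $\pi_k$ and use $x_k^Ts_k\le n\mu_k^2$ to obtain (16). ∎

**Theorem 4.2** (i) Let the program be solvable, and let $D$ be the distance from $z^{\rm in}$ to the solution set. Then

$$T_k^2\le10\,\ell_k\left(n+\frac{D^2}{2\mu_0^2}+2n\ell_k\right). \tag{17}$$

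Moreover $\mu_k\to0$, the sequence $\{z_k\}$ is bounded, and its accumulation points are solutions.

(ii) If the program is strongly infeasible, then $\lim\mu_k>0$ and $G_k\to-\infty$. The sequence $z_k/|G_k|$, defined for large $k$, is bounded, and its accumulation points are rays.

(iii) If the program is singular, then $\mu_k\to0$, $\Phi(z_k,0)\to0$ and $\|z_k\|\to\infty$. All cluster values of $c^Tx_k$ and $b^Ty_k$ lie in $[d^*,p^*]$.

(iv) If $t_k\to0$, then $z_k$ converges in case (i), and $z_k/|G_k|$ converges in case (ii).

**Proof** Since $x_0,s_0\in K^0$ and $A$ has full row rank, (16) gives a constant $C$ with

$$\|z_k\|\le C(1+\max\{0,-g_k\}). \tag{18}$$

By (1) and Theorem 2.4 (ii),

$$\|\Phi(z_k,0)\|\le\pi_k\|\Phi(z_0,\mu_0)\|+3\sqrt n\,\mu_k. \tag{19}$$

For a ray or a solution $\bar z$, put $\Gamma_k=\bar s^Tx_k+\bar x^Ts_k\ge0$.

If $\bar z$ is a ray, then (3) gives $1+\Gamma_k=\pi_k(1+\Gamma_0)$, so

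$$\pi_k\ge1/(1+\Gamma_0). \tag{20}$$

Conversely, suppose that $\lim\mu_k>0$. Then $\ell_k$ is bounded, so $G_k\to-\infty$ by (15), and $z_k/|G_k|$ is bounded by (18). Its accumulation points are rays, because $(Ax_k,A^Ty_k+s_k)$ is bounded. This proves (ii), and it shows that $\mu_k\to0$ in the other two cases.

In case (i), let $\bar z$ be the solution nearest to $z^{\rm in}$. By (2), $G_k-\Gamma_k=\pi_k(G_0-\Gamma_0)$. Hence

$$g_k\ge g_0-\Gamma_0/\mu_0^2 .$$

Step 0 does not change $x-s$, so $w=(x_0-\bar x)-(s_0-\bar s)$ satisfies $\|w\|^2\le2D^2$. Therefore

$$\Gamma_0=n\mu_0^2-(x_0-\bar x)^T(s_0-\bar s)\le n\mu_0^2+\tfrac14\|w\|^2\le n\mu_0^2+\tfrac12D^2. \tag{21}$$

Now (15) gives (17), and (18) and (19) give the rest of (i).

In case (iii), an accumulation point would be a solution by (19), so $\|z_k\|\to\infty$. By (15), $G_k\le\mu_k^2(g_0+2n\ell_k)$, and the right-hand side tends to zero. Lemma 2.1 applies.

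It remains to prove (iv). Consider the system

$$\Phi(z,\mu)=(\mu/\mu_0)^2\Phi(z_0,\mu_0),\qquad \lim\mu_k<\mu\le\mu_0.$$

It describes a central point of a program with perturbed $b$ and $c$. That program is strictly feasible, as a convex combination of two iterates shows. So the system has a unique solution $z(\mu)$ [1]. The curve $z(\mu)$ is semialgebraic. By the monotonicity theorem [21], each coordinate of $z(\mu)$ and of $z(\mu)/\|z(\mu)\|$ has a limit in $[-\infty,\infty]$ as $\mu\downarrow\lim\mu_k$.

Put $p=\hat x_k-x(\mu_k)$, $q=\hat s_k-s(\mu_k)$ and $r=\max\{\|p\|_{\hat x_k},\|q\|_{\hat s_k}\}$. The points $z_k$ and $z(\mu_k)$ have the same linear residual, so $(p-E_k)^T(q-E_k)=0$. Apply (5) in the primal and in the dual variable, and then use (6) and (10). With $\tau=\mu_k^2/2$, this gives

$$\frac{r^2}{1+r}\le-\frac{p^Tq}{\tau}\le\frac{rt_k}2+\frac{t_k^2}{16}.$$

So $r\to0$.

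If $\|h\|_x\le1$, then $x\pm h\in K$, so $(x+h)^T(x-h)\ge0$. Thus $\|h\|\le\|h\|_x\|x\|$ for all $h$. Together with (10) and the rank assumption, this yields $\|z_k-z(\mu_k)\|=o(\|z_k\|)$.

In case (i), $z_k$ is bounded and therefore converges. In case (ii), $z_k/\|z_k\|$ converges. By (18), $G$ is negative at the limit, so $z_k/|G_k|$ converges as well. ∎

Estimate (17) suggests taking $\mu_0\approx D$. Restarts remove the need to know $D$.

**Theorem 4.3** Let $0<\varepsilon\le1$ and $\chi=5\sqrt n(1+\|A\|)$. For $L=1,2,4,\dots$, perform $\lceil140\sqrt nL\rceil$ iterations of Algorithm 2.2 from the same point $z^{\rm in}$, with $t_k=1/20$ and $\mu_0=\varepsilon\exp(L)/\chi$.

(i) If the program is solvable, an $\varepsilon$-solution appears within a total of $O(\sqrt n\ln(2+\chi D/\varepsilon))$ iterations.

(ii) If the program has a ray $\bar z$, an $\varepsilon$-ray appears within a total of $O(\sqrt n\ln(\chi\Lambda/\varepsilon))$ iterations, where $\Lambda=1+\|z^{\rm in}\|+\|(b,c)\|+\|\bar z\|$.

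The implied constants are absolute.

**Proof** The last index $k$ of a run satisfies $T_k^2\ge49nL^2$. The run lengths grow geometrically, so it suffices to identify one successful run.

(i) Take the first run with $\mu_0\ge D$. If $\ell_k\le L$, then (17) would give $T_k^2\le40nL^2$. Hence $\ell_k>L$, that is, $\chi\mu_k<\varepsilon$.

The equality in (21) and $\Gamma_0\ge0$ give

$$\|z_0-\bar z\|^2\le\|w\|^2+\|y_0-\bar y\|^2+2n\mu_0^2\le2D^2+2n\mu_0^2\le4n\mu_0^2.$$

So $\|\Phi(z_0,\mu_0)\|\le2\sqrt n(1+\|A\|)\mu_0$, and (19) gives $\|\Phi(z_k,0)\|\le\chi\mu_k<\varepsilon$.

(ii) Take the first run with $\mu_0\ge2\chi\Lambda^2/\varepsilon$. Then

$$\|z_0\|^2=\|x_0-s_0\|^2+\|y_0\|^2+2n\mu_0^2\le4n\mu_0^2.$$

It follows that $g_0\le1$ and $1+\Gamma_0\le\chi\Lambda\mu_0$. By (20), $\mu_k^2\ge2\Lambda/\varepsilon$, and in particular $\ell_k\le L$. Now (15) gives $g_k\le1+2nL-4.9nL\le-1$. Since

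$$(Ax_k,A^Ty_k+s_k)=(1-\pi_k)(b,c)+\pi_k(Ax_0,A^Ty_0+s_0),$$

we conclude that

$$\frac{\|(Ax_k,A^Ty_k+s_k)\|}{|G_k|}\le\frac{\Lambda+\pi_k\chi\mu_0}{\mu_k^2}\le\frac\varepsilon2+\frac\chi{\mu_0}\le\varepsilon .$$

As $x_k,s_k\in K$, the point $z_k/|G_k|$ is an $\varepsilon$-ray. ∎
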